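\documentclass[9pt,final]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Least favourable noise for the event-based sampling of a first-order linear process, within symmetric unimodal classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the rate-distortion trade-off of event-based sampling for first-order linear processes. The bounds use only the variance and the shape of the noise, while the sampler may depend on its law. In continuous time, with pole~$a$, sampling rate~$\rho$ and symmetric L\'evy noise of given variance, we show that Gaussian noise is exactly least favourable in two settings. (i)~The process is scalar, the jump density is unimodal, $0\le -a\le\rho$, and the distortion is any continuous increasing function of the size of the error, of at most quadratic growth. (ii)~The process has any number of independent components with the same pole and noise variance, the jump densities are convex in the squared jump size, and the distortion is increasing and concave in the squared norm of the error. Setting~(ii) includes Gaussian scale mixtures, under mean square or mean absolute error. It holds at every rate if $a\le0$, and for $\rho\ge 2a/\ln2$ if $a>0$. In discrete time, we treat scalar autoregressions with coefficient in $[-1,1]$ and a symmetric unimodal noise density. A myopic choice of silence intervals then incurs at most $(1-\rho)^2$ times the mean square distortion of periodic sampling. At no rate can this factor be lowered.
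\end{abstract}

\section{Introduction}
A sensor watches the state of a noisy linear system, and reports to a tracking station over an ideal link. Each report is costly, so the average number of reports per unit time is limited. The sensor therefore reports only when the station's error leaves a \textit{silence set}. Before adopting such a scheme in place of periodic sampling, a designer needs to know two things:
\begin{itemize}
\item how much distortion can be promised at a given sampling rate, from the variance and the rough shape of the noise, and
\item whether the figure calculated for Gaussian noise is a safe one.
\end{itemize}

\subsection{Previous results}
For Gaussian noise the trade-off is well understood. {\AA}str\"om and Bernhardsson~\cite{astrom} compared threshold and periodic sampling for first-order systems, and found a factor of three for Brownian motion. Rabi, Moustakides and Baras~\cite{rmb} treated finite horizons, and Andr\'en et al.~\cite{andren} gave the corresponding ratio for vector Brownian motion. Guo and Kostina~\cite{guo} proved, under regularity assumptions on the sampler, that a threshold and the linear predictor are jointly optimal for the Wiener and Ornstein--Uhlenbeck processes. They also calculated the resulting mean square distortion.

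For symmetric unimodal noise in discrete time, symmetric silence intervals are optimal~\cite{hajek,lipsa,nayyar}. The trade-off for any one such noise can be calculated from integral equations~\cite{chakravorty}, and several noise laws are compared numerically in~\cite{etcibasi}. These results do not say which noise is the hardest to track.

Rabi, Wu, Singh and Johansson~\cite{source} sought a bound that holds for a whole class of densities. They applied the Gauss inequality to a single unimodal random variable, which covers IID processes. For correlated processes they proposed an ultra-myopic scheme, which optimizes each silence set for the current tick alone. They did not bound its distortion.

\subsection{The worst case over the noise}
In source coding, the Gaussian law is the hardest one of its variance. There is no such general principle for sampling: a single uniform variable is harder to sample than a Gaussian one. For a process, two effects compete. Jumps gather the variance into a few events, which helps the sensor. But jumps also overshoot the silence set, which hurts it. We know of no earlier result that settles this competition over a class of noises, for a system with a non-zero pole.

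\subsection{Our results}
Section~\ref{sec:gauss} recalls the Gaussian trade-off. Section~\ref{sec:shape} shows that the value of staying silent inherits a shape from the noise. Because of this shape, one inequality for the Gaussian error density is enough to carry the Gaussian trade-off over to another noise.

Section~\ref{sec:main} has the main results, for symmetric L\'evy noise. Theorem~\ref{thm:unimodal} shows that Gaussian noise is least favourable among scalar noises with unimodal jumps, if $a\le0$ and the system is sampled at least once per time constant. Theorem~\ref{thm:convex} treats jump densities that are convex in the squared jump size, and distortions that are concave in the squared error. It holds in every dimension, for independent components with a common pole and variance. It allows every rate if $a\le0$, and every rate $\rho\ge2a/\ln2$ if $a>0$.

Section~\ref{sec:discrete} treats scalar autoregressions with coefficient $\alpha\in[-1,1]$ and symmetric unimodal noise. The Gaussian trade-off bounds the error at every tick, if $\alpha\ne0$ and $\rho\ge1-|\alpha|$. At every rate, the ultra-myopic scheme beats periodic sampling by the factor $(1-\rho)^2$, which is sharp over this class.

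We borrow several tools. Comparing two noises by propagating the convexity of a value function is an idea from option pricing~\cite{elkaroui}. Convexity in the squared variable, and lifting to three dimensions, appear in work on Khinchin inequalities~\cite{baernstein,eskenazis}. Testing a value function against an occupation density is the linear programming view of optimal stopping~\cite{cho}. We also use Birnbaum's peakedness order and Khintchine's representation of unimodal laws~\cite{birnbaum,dharmadhikari}.

\section{The Gaussian trade-off\label{sec:gauss}}
We scale the state so that the noise has unit variance.

\begin{problem}\label{pbm:cont}
The process $X_t\in\R^n$ obeys
\begin{equation}\label{eq:sde}
dX_t=aX_t\,dt+dL_t,\qquad X_0=0,
\end{equation}
with $a\in\R$. The components of~$L$ are independent symmetric L\'evy processes. The $i$th has diffusion coefficient~$\sigma_i^2$ and jump (L\'evy) density~$k_i$, where $\sigma_i^2+\int y^2k_i(y)\,dy=1$.

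The sensor samples at stopping times $t_1<t_2<\cdots$, and the station uses the predictor $e^{a(t-t_j)}X_{t_j}$ between samples. So the error~$e_t$ obeys~\eqref{eq:sde}, and is reset to zero at each sample. The distortion function $\delta(x)=d(|x|)$ is continuous, non-negative, non-decreasing in~$|x|$, and of at most quadratic growth. Let $N_T$ count the samples up to time~$T$. Given $\rho>0$, find
\[
D_L(\rho)\triangleq\inf\ \limsup_{T\to\infty}\frac1T\,\E\int_0^T\delta(e_t)\,dt,
\]
the infimum being over samplers with $\limsup_{T}\E N_T/T\le\rho$.
\end{problem}

An upper bound on $D_L$ remains valid if the station may use a better estimator. With $u_i$ the $i$th unit vector, the generator of~$L$ is
\begin{multline*}
\cJ U(x)=\sum_i\Bigl[\tfrac12\sigma_i^2\,\partial_i^2U(x)\\
+\int\Bigl(\tfrac{U(x+yu_i)+U(x-yu_i)}{2}-U(x)\Bigr)k_i(y)\,dy\Bigr].
\end{multline*}
The generator of~$X$ is $\cL=\cJ+a\,x\cdot\nabla$. For Brownian noise it is $\cG=\tfrac12\Delta+a\,x\cdot\nabla$.

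Let $\omega$ be the area of the unit sphere, with $\omega=2$ if $n=1$. For $b>0$ define a function of $r=|x|$ by
\begin{equation}\label{eq:G}
G(r)\triangleq\frac2\omega\,e^{ar^2}\int_r^b s^{1-n}e^{-as^2}ds\quad(r<b),
\end{equation}
and $G(r)=0$ for $r\ge b$. If $U$ is twice continuously differentiable on the ball $|x|\le b$, with spherical averages $\overline U(r)$, then
\begin{equation}\label{eq:green}
\int G\,\cG U\,dx=\overline U(b)-U(0).
\end{equation}
To see this, put $m(r)=r^{n-1}e^{ar^2}$. Then $\cG\overline U=(m\overline U')'/(2m)$ and $\omega r^{n-1}G=2m\int_r^b ds/m(s)$, and we exchange the two integrals.

By~\eqref{eq:green} and Dynkin's formula, $G$ is the occupation density of the Gaussian error until it leaves the ball of radius~$b$. Its mass is the mean exit time, which increases continuously from $0$ to $\infty$ with~$b$. From now on \textit{we choose $b$ so that} $\int G\,dx=1/\rho$, and we put
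\[
D_G(\rho)\triangleq\rho\int\delta\,G\,dx .
\]
For $\delta=|x|^2$, taking $U=|x|^2$ and $U=|x|^4$ in~\eqref{eq:green} gives
\begin{equation}\label{eq:DG}
D_G(\rho)=
\begin{cases}
(\rho b^2-n)/(2a), & a\ne0,\\
n^2/\bigl((2n+4)\rho\bigr), & a=0.
\end{cases}
\end{equation}

The next lemma is a standard verification argument. It shows that the bounds in Section~\ref{sec:main} are attained.

\begin{lemma}\label{lem:gauss}
If $L$ is Brownian motion, then $D_L(\rho)=D_G(\rho)$.
\end{lemma}
\begin{IEEEproof}
The silence ball of radius~$b$ achieves $D_G(\rho)$. For the converse, let $\lambda=\int_0^b m(r)d(r)\,dr\big/\int_0^b m(r)\,dr$. Define the radial function~$H$ by $H=0$ for $r\ge b$, and
\[
H'(r)=\frac{2}{m(r)}\int_0^r m(s)\bigl(d(s)-\lambda\bigr)ds\quad(r\le b).
\]
Then $H'(b)=0$. Since $d$ is non-decreasing, we have $H'\le0$ and $\lambda\le d(b)$. So $H\ge0$ and $\cG H\le\delta-\lambda$, with equality inside the ball. Each sample raises $H(e_t)$ by at most $H(0)$. It\^o's formula gives
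\[
-H(0)\le\E\int_0^T\bigl(\delta(e_t)-\lambda\bigr)dt+H(0)\,\E N_T .
\]
Hence $D_L(\rho)\ge\lambda-\rho H(0)$, which equals $D_G(\rho)$ by~\eqref{eq:green}.
\end{IEEEproof}

\section{The value of silence inherits the shape of the noise\label{sec:shape}}
\begin{definition}[two shapes]
The class~$\cU$ consists of the even functions on the line that are non-increasing in~$|x|$. The class $\cC\subset\cU$ consists of those that are also convex functions of~$x^2$. A density may be infinite at the origin. A function on~$\R^n$ belongs to either class if it does so in each coordinate, with the others held fixed. The letter~$\cK$ stands for either class.
\end{definition}

The class~$\cC$ contains all Gaussian scale mixtures, such as the Laplace, logistic and Student densities. So it contains the jump density of every subordinated Brownian motion. It also contains every even density that is convex on $(0,\infty)$, such as the triangular one. Both classes are closed under sums, dilations, pointwise limits and positive parts.

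Let $P_tf(x)=\E f(e^{at}x+X_t)$ be the transition semigroup of~\eqref{eq:sde}.

\begin{lemma}\label{lem:closure}
(a)~On the line, let $f\in\cK$ be bounded and let $g\in\cK$ be non-negative and integrable. Then $f*g\in\cK$.
(b)~If every $k_i$ is in~$\cK$, then $P_tf\in\cK$ for every bounded continuous $f\in\cK$ on~$\R^n$.
\end{lemma}
\begin{IEEEproof}
(a)~Up to an additive constant, $f$ and $g$ are almost everywhere positive mixtures of basic functions, indexed by a radius $r>0$. For~$\cU$ these are the indicators of $[-r,r]$. For~$\cC$ they are the caps $(r^2-x^2)_+$. So it is enough to convolve two basic functions.

Two indicators give a trapezoid, which is in~$\cU$. The cap $\pi(r^2-x^2)_+$ is a one-dimensional marginal of the indicator of a ball in~$\R^3$. The convolution of two such indicators is the volume of the overlap of two balls, and this does not increase as their centres move apart. It is therefore a mixture of indicators of centred balls. Its marginal is a mixture of caps, and so is in~$\cC$.

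(b)~The components of~$X_t$ are independent and infinitely divisible. The $i$th has a Gaussian part, and the jump density $\int_0^te^{-as}k_i(e^{-as}y)\,ds$, which is in~$\cK$.

Suppose first that these densities are integrable. Then each component is a Gaussian variable plus a Poisson number of independent jumps. Gaussian densities are in~$\cC$. So (a) applies repeatedly, one coordinate at a time. Averaging over one coordinate does not disturb the shape in the others.

In general, keep only the radii in $[1/j,j]$ in the mixtures that represent the jump densities. The resulting densities are integrable and in~$\cK$. As $j\to\infty$, the corresponding laws converge weakly to that of~$X_t$.
\end{IEEEproof}

For Brownian noise, \eqref{eq:green} gives $\int G\,\cG U\,dx\ge-1$ whenever $0\le U\le1$. For another noise we need this inequality only for functions of the right shape.

\begin{lemma}\label{lem:transfer}
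Let $-\delta$ and every $k_i$ be in~$\cK$. Suppose that
\begin{equation}\label{eq:test}
\int G\,\cL U\,dx\ge-1
\end{equation}
for every smooth $U\in\cK$ that has bounded derivatives and values in $[0,1]$. Then $D_L(\rho)\le D_G(\rho)$.
\end{lemma}
\begin{IEEEproof}
\textbf{Step 1: A price for each sample.}
Call a stopping time~$\tau$ of~$X$ a \textit{rule} if it is bounded and lies in a grid $\{0,\epsilon,2\epsilon,\dots\}$, for some $\epsilon>0$. Each rule gives a point
\[
\Bigl(\E\tau,\ \E\int_0^\tau\delta(X_t)\,dt\Bigr).
\]
Let $\psi$ be the lower boundary of the convex hull of these points. It is a finite convex function on $[0,\infty)$.

Put $h=1/\rho$. A point $(h,c)$ of the hull is an average over finitely many rules. Use these rules in successive cycles, in a fixed order with the right long-run proportions, and skip cycles of length zero. The cycles are independent. By the law of large numbers and Wald's identity, the rate is at most~$\rho$ and the distortion is at most~$\rho c$. Hence $D_L(\rho)\le\rho\,\psi(h)$.

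Let $\lambda$ be a subgradient of~$\psi$ at~$h$, and put $K=\lambda h-\psi(h)$. Then
\begin{equation}\label{eq:price}
\E\int_0^\tau\bigl(\lambda-\delta(X_t)\bigr)dt\le K\quad\text{for every rule }\tau .
\end{equation}
In particular $K\ge0$. Since $\int G\,dx=h$, the lemma follows once we show that
\begin{equation}\label{eq:goal}
\int G\,(\lambda-\delta)\,dx\le K .
\end{equation}

\textbf{Step 2: The value of silence.}
Fix $\epsilon>0$ and let $q_\epsilon=\int_0^\epsilon P_t(\lambda-\delta)\,dt$. This function is continuous. It is in~$\cK$, as we see by applying Lemma~\ref{lem:closure}(b) to $-\min(\delta,M)$ and letting $M\to\infty$. Define
\[
V_0=0,\qquad V_{j+1}=\bigl(q_\epsilon+P_\epsilon V_j\bigr)_+ .
\]
By induction, each $V_j$ is bounded, continuous and in~$\cK$. So it is largest at the origin. By dynamic programming, $V_j(0)$ is the left side of~\eqref{eq:price} for the best rule with at most $j$ grid steps. Hence $0\le V_j\le K$. The sequence increases to a limit~$V$, which depends on~$\epsilon$ and satisfies
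\begin{equation}\label{eq:bellman}
V\in\cK,\qquad0\le V\le K,\qquad q_\epsilon\le V-P_\epsilon V .
\end{equation}

\textbf{Step 3: Testing against the Gaussian error density.}
Let $\kappa$ be the Gaussian density with covariance~$sI$. Put $\phi=G*\kappa$ and $U=V*\kappa$. By Lemma~\ref{lem:closure}(a), $U\in\cK$. It is smooth, with bounded derivatives and values in $[0,K]$. So $\int G\,\cL U\,dx\ge-K$ by~\eqref{eq:test}.

The adjoint of~$\cL$ is $\cL^*\phi=\cJ\phi-a\,\mathrm{div}(x\phi)$, and $\cL^*\phi$ is integrable. The operator~$\cJ$ is symmetric and commutes with convolution. Also $x\phi=(xG)*\kappa-s\nabla\phi$. Therefore
\begin{align}
\int V\cL^*\phi\,dx&=\int G\,\cL U\,dx+as\int V\Delta\phi\,dx\nonumber\\
&\ge-K-|a|\,sK\,\|\Delta\phi\|_1 .\label{eq:adjoint}
\end{align}

The adjoint semigroup~$P_t^*$ is strongly continuous on~$L^1$, and $P_\epsilon^*\phi-\phi=\int_0^\epsilon P_t^*\cL^*\phi\,dt$. So $(P_\epsilon^*\phi-\phi)/\epsilon$ tends to $\cL^*\phi$ in~$L^1$. Integrate the last inequality of~\eqref{eq:bellman} against $\phi/\epsilon$, and let $\epsilon\to0$. The bound $0\le V\le K$ and the bound~\eqref{eq:adjoint} hold for every~$\epsilon$. We get
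\[
\int\phi\,(\lambda-\delta)\,dx\le K+|a|\,sK\,\|\Delta\phi\|_1 .
\]
The gradient of~$G$ is integrable, so $\|\Delta\phi\|_1\le\|\nabla G\|_1\|\nabla\kappa\|_1=O(s^{-1/2})$. Letting $s\to0$ gives~\eqref{eq:goal}.
\end{IEEEproof}

\section{Gaussian noise is least favourable\label{sec:main}}
We now verify~\eqref{eq:test} for each of the two shapes. Both proofs study the slope $w=-G'$. By~\eqref{eq:G},
\begin{equation}\label{eq:w}
w(r)=\frac2\omega\,r^{1-n}-2ar\,G(r),\qquad0<r<b .
\end{equation}

\subsection{Unimodal jump densities}
Here $n=1$. Extend $w$ to an odd function, which vanishes at the origin and outside $(-b,b)$.

\begin{lemma}\label{lem:flux}
Let $n=1$ and $0\le-a\le\rho$. Then for every symmetric random variable~$Z$ and every $x>0$,
\[
\E\,w(x+Z)+2ax\,G(x)\le1 .
\]
\end{lemma}
\begin{IEEEproof}
Taking $U=x^2$ in~\eqref{eq:green} gives $b^2\le1/\rho$. Hence $|a|b^2\le1$. On $(0,b)$ we have $w=1+2|a|xG\ge1$, and so
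\begin{align*}
w'&=2|a|\,(G-xw),\\
w''&=-4|a|\bigl[(1-|a|x^2)\,w+|a|xG\bigr]\le0 .
\end{align*}
Thus $w$ is concave on $(0,b)$.

Next we show that $w\le2$. This is clear if $a=0$. Otherwise $w$ tends to~$1$ at both ends of the interval, and has an interior maximum at some~$x_0$. There
\[
x_0w(x_0)=G(x_0)=\int_{x_0}^bw\,dx\le(b-x_0)\,w(x_0).
\]
So $x_0\le b/2$, and $w(x_0)=1+2|a|x_0^2w(x_0)\le1+w(x_0)/2$.

Now fix $z\ge0$, and consider the average of $w(x+z)$ and $w(x-z)$. If both points lie in $(0,b)$, then by concavity the average is at most $w(x)=1+2|a|xG(x)$. Otherwise one of the two values is at most~$0$, and the other is at most~$2$. The average is then at most~$1$. Taking $z=|Z|$ proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:unimodal}
In Problem~\ref{pbm:cont}, let $n=1$ and $0\le-a\le\rho$. Then $D_L(\rho)\le D_G(\rho)$ for every noise whose jump density is symmetric and unimodal. Equality holds for Brownian noise.
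\end{theorem}
\begin{IEEEproof}
Let $B$ have the triangular density on $[-1,1]$. Taylor's formula reads
\begin{equation}\label{eq:taylor}
\tfrac{U(x+y)+U(x-y)}2-U(x)=\tfrac12y^2\,\E\,U''(x+By).
\end{equation}
Let $Y$ be independent of~$B$, with an atom of mass~$\sigma_1^2$ at zero and the density $y^2k_1(y)$ elsewhere. With $Z=BY$ we get $\cJ U(x)=\tfrac12\E\,U''(x+Z)$.

Take $U\in\cU$ as in Lemma~\ref{lem:transfer}. Then $p=-U'$ is odd, non-negative for $x>0$, and has $\int_0^\infty p\,dx\le1$. Integrating by parts, and using the symmetry of~$Z$,
\[
-\int G\,\cL U\,dx=\int_0^\infty p(x)\bigl[\E\,w(x+Z)+2axG(x)\bigr]dx .
\]
By Lemma~\ref{lem:flux} this is at most~$1$. Now apply Lemma~\ref{lem:transfer} with $\cK=\cU$. The case of equality is Lemma~\ref{lem:gauss}.
\end{IEEEproof}

\subsection{Jump densities that are convex in the squared jump size}
At low rates, or with an unstable pole, $w$ is no longer concave. But $G$ then still has the second of our two shapes.

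\begin{lemma}\label{lem:Gconvex}
Let $n\ge1$ and $2a\le\rho\ln2$. Then $2ab^2\le n$, and $G$ is a non-increasing convex function of~$|x|^2$.
\end{lemma}
\begin{IEEEproof}
The first claim needs a proof only if $a>0$. For Brownian noise, $e^{-2at}(n+2a|X_t|^2)$ is a martingale. Stop it at the exit time~$\tau$ from the ball. By Jensen's inequality,
\[
\frac{n}{n+2ab^2}=\E\,e^{-2a\tau}\ge e^{-2a/\rho}\ge\frac12 .
\]

The derivative of~$G$ with respect to~$r^2$ is $-w/(2r)$. By~\eqref{eq:w},
\[
(w/r)'=-\frac{2n}\omega\,r^{-n-1}+2aw .
\]
If $a\le0$, then $w>0$ and the right side is negative. If $a>0$, then $w\le(2/\omega)r^{1-n}$, and the right side is at most $(2/\omega)r^{-n-1}(2ar^2-n)\le0$. So $w/r$ is non-increasing on $(0,b)$. It has a positive limit at~$b$, and drops to zero there. This proves the second claim.
\end{IEEEproof}

\begin{theorem}\label{thm:convex}
In Problem~\ref{pbm:cont}, let $n\ge1$ and $2a\le\rho\ln2$, and let $\delta$ be a concave function of~$|x|^2$. Then $D_L(\rho)\le D_G(\rho)$ for every noise whose jump densities $k_1,\dots,k_n$ are in~$\cC$. Equality holds for Brownian noise.
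\end{theorem}
\begin{IEEEproof}
We have $-\delta\in\cC$. Take $U\in\cC$ as in Lemma~\ref{lem:transfer}, and put
\[
\Phi_i(y)=\int G(x)\,U(x+yu_i)\,dx .
\]
Consider the lines parallel to~$u_i$. On almost every one of them, $G$ is integrable, and it is in~$\cC$ by Lemma~\ref{lem:Gconvex}. On every one of them, $U$ is bounded and in~$\cC$. So $\Phi_i$ is an integral of convolutions to which Lemma~\ref{lem:closure}(a) applies. Hence $\Phi_i$ is convex in~$y^2$.

This function is smooth, and lies above its tangent at $y^2=0$:
\[
\Phi_i(y)-\Phi_i(0)\ge\tfrac12y^2\,\Phi_i''(0).
\]
In words, a jump loses no more value than a diffusion of the same variance. Each component has unit variance, so
\begin{align*}
\int G\,\cJ U\,dx&=\sum_i\Bigl[\tfrac12\sigma_i^2\Phi_i''(0)+\int\bigl(\Phi_i-\Phi_i(0)\bigr)k_i\,dy\Bigr]\\
&\ge\tfrac12\sum_i\Phi_i''(0)=\tfrac12\int G\,\Delta U\,dx .
\end{align*}
Adding the drift term gives $\int G\,\cL U\,dx\ge\int G\,\cG U\,dx$. By~\eqref{eq:green} this is at least~$-1$. Now apply Lemma~\ref{lem:transfer} with $\cK=\cC$, and Lemma~\ref{lem:gauss}.
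\end{IEEEproof}

The theorem covers $\delta=|x|^p$ for $0<p\le2$, and the components may have different laws. It puts no condition on the rate when $a\le0$.

The mean square distortion of periodic sampling depends only on the noise variance. So, under either theorem, every mean square gain over periodic sampling that is calculated for Gaussian noise is a guaranteed gain. Here are two instances.

\begin{corollary}
Let $\delta=|x|^2$, and let every $k_i$ be in~$\cC$. The ratio of $D_L(\rho)$ to the distortion of periodic sampling at rate~$\rho$ is:
\begin{itemize}
\item at most $n/(n+2)$ if $a=0$, and
\item at most $1/3$ if $n=1$ and $0<2a\le\rho\ln2$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Put $h=1/\rho$. For $a=0$, periodic sampling incurs $nh/2$, and we use~\eqref{eq:DG}.

In the second case it incurs $(e^{2ah}-1-2ah)/(4a^2h)$. By~\eqref{eq:DG} we must show that $b^2\le S(h)$, where
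\[
S(t)=\bigl(e^{2at}-1+4at\bigr)/(6a).
\]
Let $U(x)=S^{-1}(x^2)$. Write $t=U(x)$ and $z=e^{2at}$. Then
\[
\cG U=\frac{1+2aS}{S'}-\frac{2SS''}{(S')^3},
\]
and the inequality $\cG U\le1$ reduces to
\[
(z^2-2z+4)\ln z\le3z(z-1).
\]
This holds for $1\le z\le4$, because $\ln z\le z-1$ and $(z-1)(z-4)\le0$ there. For $|x|\le b$, Lemma~\ref{lem:Gconvex} gives $2aS(t)\le1$, which forces $z\le4$. So~\eqref{eq:green} gives $S^{-1}(b^2)\le\int G\,dx=h$.
\end{IEEEproof}

\section{Bounds on rate-distortion trade-offs for autoregressive processes\label{sec:discrete}}
In discrete time we can give the silence sets explicitly.

\begin{problem}\label{pbm:disc}
The scalar process $X_t=\alpha X_{t-1}+W_t$ starts at zero, and $|\alpha|\le1$. The $W_t$ are IID, with a symmetric unimodal density of variance~$\sigma^2$. At tick~$t$ the sensor sees the prediction error $Y_t=\alpha e_{t-1}+W_t$, where $e_0=0$. If it samples then $e_t=0$, and otherwise $e_t=Y_t$. Bound the distortion at the sampling rate $\rho\in(0,1)$. We write $\eta=1-\rho$ for the probability of silence.
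\end{problem}

We say that $Y$ is \textit{more peaked} than~$Y'$ if $\PP[|Y|\le x]\ge\PP[|Y'|\le x]$ for all $x>0$. Adding an independent copy~$W$ of the noise to both variables preserves this order. Indeed $\PP[|y+W|\le x]$ is in~$\cU$ as a function of~$y$, by Lemma~\ref{lem:closure}(a).

\subsection{The Gaussian trade-off bounds every tick}
\begin{theorem}\label{thm:tick}
In Problem~\ref{pbm:disc}, let $\sigma=1$, $\alpha\ne0$ and $\rho\ge1-|\alpha|$. Use the silence intervals $[-b_t,b_t]$ defined by $\PP[|Y_t|>b_t]=\rho$. Then for every tick, and every $\delta$ allowed in Problem~\ref{pbm:cont},
\[
\E\,\delta(\alpha e_t)\le D_G(\rho),
\]
where $D_G$ is calculated for $n=1$ and $a=|\alpha|-1$.
\end{theorem}
\begin{IEEEproof}
Let $\zeta$ have the density~$\rho G$. We show by induction that $\alpha e_t$ is more peaked than~$\zeta$. This holds at $t=0$.

The distribution function of~$\zeta$ has a Lipschitz derivative, and its second derivative is $-\rho w$. Apply~\eqref{eq:taylor} to it, and average over $y=W$. Define $Z$ as in Theorem~\ref{thm:unimodal}, with the noise density in place of~$k_1$. For $x>0$ we get
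\begin{align*}
\PP[|\zeta+W|\le x]&=\PP[|\zeta|\le x]-\rho\,\E\,w(x+Z)\\
&\ge\PP[|\zeta|\le x]-2(1-|\alpha|)\,x\,\rho G(x)-\rho\\
&\ge\PP[|\zeta|\le|\alpha|x]-\rho .
\end{align*}
Here we used Lemma~\ref{lem:flux}, and then that $G$ is non-increasing in~$|x|$.

By the induction hypothesis, $Y_t$ is more peaked than $\zeta+W$. Sampling moves the outermost mass~$\rho$ to the origin. Hence
\[
\PP[|e_t|\le x]=\min\bigl\{1,\PP[|Y_t|\le x]+\rho\bigr\}\ge\PP[|\zeta|\le|\alpha|x],
\]
which completes the induction.
\end{IEEEproof}

\subsection{A tight bound for the ultra-myopic scheme}
The \textit{age} is the number of ticks since the last sample. The ultra-myopic scheme of~\cite{source}, with a constant budget, picks the symmetric interval that has probability~$\eta$ given the age at the previous tick. By Lemma~\ref{lem:closure}(a), all the conditional laws involved are symmetric and unimodal.

We compare this scheme with the best schedule that is fixed in advance. At rate~$\rho$, such a schedule has an age above~$i$ on a fraction at least $(\eta-i\rho)_+$ of the ticks. Spacing the samples as evenly as possible gives equality for all~$i$. So the mean square distortion of periodic sampling is
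\begin{equation}\label{eq:per}
D_{\mathrm{per}}(\rho)=\sigma^2\sum_{i\ge0}\alpha^{2i}(\eta-i\rho)_+ .
\end{equation}

Let $\xi,\xi'$ be uniform on $[-1,1]$, and independent of each other. By Khintchine's representation, $W$ has the law of $R\xi$, where $R\ge0$ is independent of both. In the proofs below we scale so that $\E R^2=1$, that is, $\sigma^2=1/3$.

\begin{lemma}\label{lem:gaussineq}
If $\frac12\le\theta\le\frac23$, then $\PP\bigl[|(1-\theta)\xi'+W|\le\theta\bigr]\ge\theta$.
\end{lemma}
\begin{IEEEproof}
Let $\varphi(r)$ be this probability given $R=r$. It is enough to show that $\varphi(r)\ge\theta(3-r^2)/2$, since the right side averages to~$\theta$.

If $r\le2\theta-1$, then $\varphi(r)=1\ge3\theta/2$. For larger~$r$, integrating a trapezoid gives
\[
\varphi(r)=\frac\theta r-\frac{(1-r)_+^2}{4r(1-\theta)} .
\]
We also have the identity
\[
\frac\theta r-\frac{\theta(3-r^2)}2=\frac{\theta(1-r)^2(2+r)}{2r}.
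\]
So we need $2\theta(1-\theta)(2+r)\ge1$. At $r=2\theta-1$, the left side exceeds~$1$ by $(2\theta-1)(1-2\theta^2)\ge0$, and it increases with~$r$.
\end{IEEEproof}

\begin{theorem}\label{thm:eta}
In Problem~\ref{pbm:disc}, the ultra-myopic scheme has
\[
\E\,e_t^2\le(1-\rho)^2\,D_{\mathrm{per}}(\rho)\quad\text{at every tick.}
\]
Moreover, if $\alpha=0$ or $\eta\le\min\{2/3,\,1/(1+|\alpha|)\}$, then $\E\,e_t^2\le\eta^3\sigma^2$. For uniform noise, no sampler of rate~$\rho$ and no estimator have an average distortion below $\eta^3\sigma^2$.
\end{theorem}
\begin{IEEEproof}
Suppose that a number $\beta>0$ satisfies
\begin{equation}\label{eq:beta}
\PP\bigl[|\alpha\beta\xi'+W|\le\beta\bigr]\ge\eta .
\end{equation}
We claim that at every age, the error is more peaked than~$\beta\xi'$. This holds at age zero. If it holds at one age, then by~\eqref{eq:beta} the next silence interval lies within $[-\beta,\beta]$. A symmetric unimodal law on that interval is more peaked than~$\beta\xi'$, which proves the claim. Therefore
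\begin{equation}\label{eq:betabound}
\E\,e_t^2\le\eta\beta^2\sigma^2 .
\end{equation}
We treat three cases, which together cover all rates.

\textbf{Case 1: $\eta\le\min\{2/3,\,1/(1+|\alpha|)\}$.}
We show that $\beta=\eta$ satisfies~\eqref{eq:beta}. If $\eta\ge1/2$, this follows from Lemma~\ref{lem:gaussineq} with $\theta=\eta$, because $|\alpha|\eta\le1-\eta$. If $\eta<1/2$, the lemma with $\theta=1/2$ shows that the concave function $x\mapsto\PP[|\alpha\eta\xi'+W|\le x]$ is at least $1/2$ at $x=1/2$. So it is at least~$\eta$ at $x=\eta$. Thus $\E\,e_t^2\le\eta^3\sigma^2$. By~\eqref{eq:per}, this is at most $\eta^2D_{\mathrm{per}}$.

\textbf{Case 2: $1/(1+|\alpha|)<\eta\le5/8$.}
Take $\beta=1/(4\rho)$. Since $\E|W|=\E R/2\le1/2$, the left side of~\eqref{eq:beta} is at least
\[
\PP\bigl[|\beta\xi'+W|\le\beta\bigr]=\E\Bigl(1-\frac{|W|}{2\beta}\Bigr)_+\ge1-\frac1{4\beta}=\eta .
\]
By~\eqref{eq:betabound} and the first two terms of~\eqref{eq:per}, it is enough that $\beta^2-\eta^2\le\alpha^2\eta(2\eta-1)$. Here $\eta>1/2$, $\beta-\eta=(2\eta-1)^2\beta$ and $|\alpha|>\rho/\eta$. So it is enough that
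\[
(2\eta-1)\,\beta\,(\beta+\eta)\le\rho^2/\eta .
\]
The left side increases with~$\eta$, and the right side decreases. At $\eta=5/8$ they are $31/144<9/40$.

\textbf{Case 3: $\eta\ge5/8$.}
Given the previous age, $Y_t$ has the law of $R'\xi$ for some independent~$R'$. The event $|\xi|\le\eta$ has probability~$\eta$, and carries the fraction~$\eta^3$ of the second moment. The symmetric interval of probability~$\eta$ carries no more than this. Hence $\E\,e_t^2\le\eta^3(\alpha^2\E\,e_{t-1}^2+\sigma^2)$, and so
\[
\E\,e_t^2\le\eta^2\sigma^2\sum_{i\ge0}\alpha^{2i}\eta^{3i+1}.
\]
For $\alpha=0$ this is $\eta^3\sigma^2$. In general we need $\sum_i\alpha^{2i}c_i\ge0$, where $c_i=(\eta-i\rho)_+-\eta^{3i+1}$.

The function $\eta-i\rho-\eta^{3i+1}$ is concave in~$i$, and vanishes at $i=0$. So there is an index~$i_0$ with $c_i\ge0$ for $i\le i_0$, and $c_i<0$ afterwards. Hence $\sum_i\alpha^{2i}c_i\ge\alpha^{2i_0}\sum_ic_i$. The trapezoid rule overestimates the integral of a convex function, so
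\[
\sum_i(\eta-i\rho)_+\ge\frac\eta2+\frac{\eta^2}{2\rho}=\frac\eta{2\rho}.
\]
On the other hand $\sum_i\eta^{3i+1}=\eta/\bigl(\rho(1+\eta+\eta^2)\bigr)$, and $\eta+\eta^2\ge65/64$. So $\sum_ic_i\ge0$.

\textbf{The lower bound.}
Let $W=\xi$, and condition on everything before tick~$t$. The estimate under silence is then fixed, and $X_t$ has a density of at most~$1/2$. If the conditional probability of silence is~$q$, then the conditional distortion is at least $\int_{-q}^q\frac12x^2dx=q^3\sigma^2$. Averaging over the past and over time, Jensen's inequality gives $\eta^3\sigma^2$.
\end{IEEEproof}

\begin{corollary}\label{cor:uniform}
In Problem~\ref{pbm:disc} with mean square distortion, let $\alpha=0$ or $\rho\ge1/2$. Then uniform noise is least favourable, and its optimal distortion is exactly $(1-\rho)^2D_{\mathrm{per}}(\rho)$.
\end{corollary}
\begin{IEEEproof}
In both cases $D_{\mathrm{per}}=\eta\sigma^2$, so the upper and lower bounds of Theorem~\ref{thm:eta} meet.
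\end{IEEEproof}

\section{Concluding remarks}
\subsection{The range of the factor three}
A distortion below a third of the periodic one is reported in~\cite{source}, for unimodal IID processes at rates between $0.3$ and~$0.9$. The lower end of that range needs a correction, since uniform noise has the ratio $0.49$ at $\rho=0.3$, by Corollary~\ref{cor:uniform}. For symmetric unimodal noise, the ratio is guaranteed to be at most a third exactly when $\rho\ge1-1/\sqrt3\approx0.423$. Theorem~\ref{thm:eta} shows that this guarantee holds for every coefficient $|\alpha|\le1$, and not only for IID processes.

\subsection{What remains open}
We have not shown that Gaussian noise is least favourable among all L\'evy noises. Skewed and multimodal jumps lie outside our method, since for them the value of silence need not have either of our two shapes. Even for the mean square error, three symmetric unimodal cases remain:
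\begin{itemize}
\item jump densities outside~$\cC$, beyond the scalar range $0\le-a\le\rho$,
\item unstable poles at rates below $2a/\ln2$, and
\item vector systems with unequal poles or unequal weights.
\end{itemize}
In the second case the obstacle is visible in Lemma~\ref{lem:Gconvex}. Once $2ab^2>n$, the Gaussian error density stops being convex in~$|x|^2$ near the edge of the silence set. A proof there would seem to need a test density that is adapted to the noise.

\end{document}
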